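# Optimal A-B Testing with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential A-B testing in the linear model with $n$ subjects and $p$ Gaussian covariates, where $p/n\to\gamma\in(0,1)$. The dynamic program of Bhat, Farias and Moallemi stores the covariate imbalance and discards the $p\times p$ sample covariance. We determine how far it can be improved without storing an object of that size. We give an explicit formula for the largest asymptotic efficiency gain over randomization among all policies with $o(p^2)$ bits of memory, however much they compute. A simple policy attains it with $O(p\log p)$ bits. We also find the asymptotic gain of the dynamic program. As $\gamma\to1$, these two gains tend to about 2.81 and 2.66, whereas $O(p^2)$ bits suffice for a gain above 5.5. In this limit the dynamic program can therefore be improved by about 6%, and any further improvement requires quadratic memory.

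## 1. Introduction

In a sequential A-B test, subjects arrive one at a time, and each is assigned a treatment as soon as its covariates are seen. Adjusting for many covariates is expensive: under randomization, $p$ covariates cost about $p$ of the $n$ samples. A well chosen allocation recovers part of this loss.

Bhat, Farias and Moallemi (2015), henceforth BFM, treat the choice of allocation as a dynamic optimization problem. Its state has two parts:

1. **Imbalance:** a vector in $\mathbb R^p$ holding the difference between the covariate totals of the two groups.
2. **Sample Covariance:** a $p\times p$ matrix that determines the norm in which the final imbalance is measured.

BFM replace the sample covariance by its expectation, and solve the resulting surrogate problem exactly for elliptical covariates. For Gaussian covariates they show that little is lost when $p/n$ is small. Their largest gains, however, occur when $p$ is close to $n$, where that guarantee does not apply.

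This leaves open whether a better small state exists. A policy could keep a sketch of the covariance, a low-rank approximation, a subsample, or a summary with no algebraic meaning at all. We find the best performance available from any such summary.

### 1.1. This Paper

We measure a policy by its *gain*, the ratio of its expected efficiency to that of randomization. All results assume Gaussian covariates and $p/n\to\gamma\in(0,1)$.

1. **The exact limit for subquadratic memory.** No policy with $o(p^2)$ bits has asymptotic gain above an explicit number $G_*(\gamma)$. A policy with $O(p\log p)$ bits attains it (Theorem 1). Memory between these two orders therefore has no first-order value.

2. **The exact gain of the dynamic program.** We compute the asymptotic gain $G_{\rm dp}(\gamma)$ of the BFM policy, with its state stored to finite precision (Theorem 2). As $\gamma\to1$, the ratio $G_*/G_{\rm dp}$ tends to about 1.059.

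3. **Other memory regimes.** With $o(p)$ bits no policy improves asymptotically on randomization. For $\gamma$ near 1, a policy with $O(p^2)$ bits has gain above 5.5, so the memory condition in Theorem 1 cannot be relaxed (Theorem 3).

The main difficulty is that efficiency depends on the whole covariate matrix through a matrix inverse. We show that, under the memory constraint, it is bounded by an additive functional of a single pass of stochastic gradient descent. Optimizing that bound is a one-dimensional problem.

### 1.2. Related Literature

Sequential balancing goes back to Efron (1971), and Atkinson (1982) connected it with optimal design. The closest work to ours is BFM, later published as Bhat et al. (2020). We use their model, objective and surrogate. Tao and Zhang (2026) find the order of the imbalance under two families of adaptive designs in growing dimension. In the proportional regime that order is the same as under randomization, so the question there concerns constants.

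Fiedler et al. (2026) find the exact asymptotic value of online Gaussian vector balancing in the maximum norm, and Jo and Lee (2026) prove its universality. Like them, we use the fact that choosing a sign produces a drift of bounded Euclidean norm. Their objective involves no sample covariance, and their policies have unlimited memory.

Quadratic memory lower bounds for learning begin with Raz (2016). For Gaussian data, Sharan et al. (2019) and OpenAI (2026) bound the number of samples needed for accurate regression. Dagan et al. (2019), whose streaming model we adopt, show that finding an approximate null vector needs quadratic memory. These results concern orders of magnitude. They do not bound our objective, because an allocation policy need not output a regression or null vector.

We borrow three tools. Lemma 2 is a Gaussian version of presampling from cryptography (Unruh, 2007; Coretti et al., 2018). Menart et al. (2026) use a related step, excluding a subspace on which the memory is informative. We condition Gaussian matrices as in Bolthausen (2014) and Bayati and Montanari (2011). Our policy uses a centered form of the least-mean-squares recursion of Widrow and Hoff (1960).

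**Related but Distinct Problems.** High-dimensional limits of one-pass stochastic gradient descent are well understood (e.g., Collins-Woodfin and Paquette, 2023). There the labels are given and the goal is to fit them. Here the policy chooses the labels, and wants the final least squares fit to be poor.

## 2. Model

Section 2.1 recalls the model of BFM. Section 2.2 adds the memory constraint, and Section 2.3 explains the quantities that appear in our results.

### 2.1. Setup

Put $d=p-1$. Subject $k$ has covariates $(1,z_k)$ with $z_k\in\mathbb R^d$, and receives a treatment $x_k\in\{\pm1\}$. Its outcome is $\theta x_k$, plus an unknown linear function of the covariates, plus independent noise of variance $\sigma^2$. Let $Z$ be the $n\times d$ matrix with rows $z_k^\top$. The least squares estimator of $\theta$ has efficiency (inverse variance) $V/\sigma^2$, where

$$V\triangleq\min_{\beta_0\in\mathbb R,\ \beta\in\mathbb R^d}\|x-\beta_0\mathbf 1-Z\beta\|^2 .$$

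**Assumption 1.** *The $z_k$ are independent $N(0,I_d)$ vectors, and $p/n\to\gamma\in(0,1)$ as $n\to\infty$.*

A known nonsingular covariance reduces to the identity by a change of coordinates. Randomization gives $\mathbb EV=(1+o(1))(n-p)$ (BFM, Theorem 2), so we define

$$\mathrm{Gain}\triangleq \mathbb EV/(n-p).$$

### 2.2. Optimization Problem

**Definition 1.** *A policy with $S$ bits has states $M_k\in\{0,1\}^S$, with $M_0$ fixed, and acts by*

$$(x_k,M_k)=\varphi_k(M_{k-1},z_k,\omega_0).$$

*The $\varphi_k$ are arbitrary measurable maps, and $\omega_0$ is a random seed independent of $Z$.*

The policy sees the current subject exactly. Computation and randomness are free. As in BFM, outcomes are not used for allocation. We seek the largest gain for a given growth rate of $S$.

### 2.3. Problem Interpretation

Throughout, we write

$$a=\sqrt{2/\pi},\qquad \kappa=1-\gamma,\qquad T=1/\gamma,\qquad t_k=kT/n,$$

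$$h(s)=1+2as+s^2,\qquad \Phi(q)=\int_0^q\frac{dv}{h(\sqrt v)}.$$

A subscript $k$ on a function of time denotes its value at $t_k$. Constants $C$ and $c_0>0$ may depend on $\gamma$ and may change between lines. For a subspace $\mathcal E$, the projections onto $\mathcal E$ and its orthogonal complement are $P_{\mathcal E}$ and $P_{\mathcal E}^\perp$.

Let $\mathcal F_k=\sigma(\omega_0,z_1,\dots,z_k)$ and $u_k=\mathbb E[x_kz_k\mid\mathcal F_{k-1}]$. For every unit vector $v$ we have $|v^\top u_k|\le\mathbb E|v^\top z_k|=a$, so $\|u_k\|\le a$. Hence any $\mathcal F_{k-1}$-measurable vector $w$ satisfies

$$\mathbb E[(x_k-z_k^\top w)^2\mid\mathcal F_{k-1}]=1-2u_k^\top w+\|w\|^2\le h(\|w\|).\tag{1}$$

Equality holds when $x_k=-\operatorname{sgn}(z_k^\top w)$. Thus $h$ is the largest error that the policy can force on a given linear predictor of the allocation. The problem is to decide which predictor to oppose.

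## 3. The Memory-Constrained Problem

This section states our results: the optimal gain, the gain of the dynamic program, and the behavior in other memory regimes.

### 3.1. An Optimal Policy

For $0<\rho<\gamma/(2a\kappa)$, put $g(s)=\gamma h(s)-2a\kappa(\rho-s)$. This function is positive on $[0,\rho]$. Let $\rho$ solve

$$\int_0^\rho\frac{2s\,h(s)}{g(s)^2}\,ds=T.$$

The left side increases continuously from $0$ to $\infty$ as $\rho$ crosses its range, so there is exactly one solution. Define

$$G_*(\gamma)\triangleq h(\rho)-\gamma\int_0^\rho\frac{2s\,(1+2a\rho+s^2)}{g(s)}\,ds.$$

Define a radius $s(t)$ and a step size $\eta(t)$ on $[0,T]$ by

$$t=\int_0^{s(t)}\frac{2v\,h(v)}{g(v)^2}\,dv,\qquad \eta(t)=\frac{g(s(t))}{h(s(t))}.\tag{2}$$

Let $\Pi$ clip each coordinate of a vector to $[-d,d]$ and round it toward zero to a multiple of $d^{-3}$. Write $\hat w=w/\|w\|$, with $\hat w$ a fixed unit vector when $w=0$. Our policy starts from $w_0=0$ and sets

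$$\begin{aligned}
x_k&=-\operatorname{sgn}(z_k^\top\hat w_{k-1}),\\
w_k&=\Pi\Big(w_{k-1}+\frac{\eta_k}{d}\big[(x_k-z_k^\top w_{k-1})z_k+a\hat w_{k-1}+w_{k-1}\big]\Big).
\end{aligned}\tag{3}$$

It stores $O(p\log p)$ bits. Given the step sizes, it uses $O(p)$ arithmetic operations per subject.

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *Every sequence of policies with $o(p^2)$ bits satisfies $\limsup_n \mathrm{Gain}\le G_*(\gamma)$.*
2. *Under policy (3), $\mathrm{Gain}\to G_*(\gamma)$.*

The proof is in Section 4.

### 3.2. Optimal Allocations vs. the Dynamic Program

Let $\delta_k=\sum_{i\le k}x_i$ and $\Delta_k=\sum_{i\le k}x_iz_i$. The BFM dynamic program minimizes $\mathbb E[\delta_n^2+\|\Delta_n\|^2]$. Call a sequence of policies *surrogate-optimal* if it comes within $o(n^2)$ of this minimum. Define $\tau(t)\ge0$, $c(t)$ and $G_{\rm dp}$ by

$$t=\frac\pi4\big(\tau-1+e^{-\tau}\big),\qquad c(t)=e^{-\kappa(\tau(T)-\tau(t))},\qquad G_{\rm dp}(\gamma)\triangleq\frac1\kappa\Big(1-\gamma^2\int_0^Tc^2\,dt\Big).\tag{4}$$

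**Theorem 2.** *Under Assumption 1, every surrogate-optimal sequence of policies with $o(p^2)$ bits has $\mathrm{Gain}\to G_{\rm dp}(\gamma)$. This includes the BFM policy when its stored value of $\Delta_k/d$ is rounded by $\Pi$ after each step.*

The proof is in Section C of the appendix.

**Corollary 1.** *Let $\rho_1\approx2.099$ solve $\Phi(\rho_1^2)=1$, and let $\tau_1=\tau(1)\approx2.158$. As $\gamma\to1$,*

$$G_*(\gamma)\to3-\frac8\pi+4a\rho_1-2\log h(\rho_1)\approx2.813,\qquad G_{\rm dp}(\gamma)\to\frac\pi4\tau_1^2-1\approx2.656.$$

**Proof.** Since $g\le h$ on $[0,\rho]$, we have $\Phi(\rho^2)\le T$, so $\rho$ stays bounded. Hence $g-h\to0$ uniformly, $\rho\to\rho_1$, and $G_*\to\rho_1^2-\int_0^{\rho_1}2s^3/h\,ds$. To evaluate the integral, use $s^3=(s-2a)h(s)+(4a^2-1)s+2a$ and

$$\Phi(s^2)=\log h(s)-2a\int_0^s\frac{dv}{h(v)}.\tag{5}$$

For the second limit,

$$G_{\rm dp}=1+\gamma^2\int_0^T\frac{1-c^2}{\kappa}\,dt\to1+2\int_0^1(\tau_1-\tau(t))\,dt=\frac\pi4\tau_1^2-1.\qquad\blacksquare$$

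### 3.3. Smaller and Larger Memory

**Theorem 3.** *Suppose that Assumption 1 holds.*

1. *Every sequence of policies with $o(p)$ bits satisfies $\limsup_n\mathrm{Gain}\le1$.*
2. *Let $G<\exp\big(2a\int_0^\infty ds/h(s)\big)\approx5.54$. There are $\gamma_0<1$ and $C$ such that, whenever $\gamma>\gamma_0$, some sequence of policies with $Cp^2$ bits satisfies $\liminf_n\mathrm{Gain}\ge G$.*

The proof is in Section D of the appendix. The table collects the limits as $n\to\infty$ and then $\gamma\to1$.

| Policy | Bits | Gain |
|---|---|---|
| Best possible | $o(p)$ | 1 |
| BFM dynamic program | $O(p\log p)$ | 2.656 |
| Policy (3) | $O(p\log p)$ | 2.813 |
| Best possible | $o(p^2)$ | 2.813 |
| Policy of Section D | $O(p^2)$ | above 5.5 |

## 4. Analysis of the Sequential Problem

Section 4.1 replaces $V$ by an additive surrogate, valid for every policy with subquadratic memory. Section 4.2 optimizes the surrogate.

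### 4.1. A Surrogate for the Efficiency

Fix continuous functions $\alpha$ and $\eta$ on $[0,T]$. Alongside any policy we run a *tracker*, defined by $w_0=0$ and

$$b_k=\alpha_kx_k-\eta_kz_k^\top w_{k-1},\qquad \xi_k=b_kz_k-\mathbb E[b_kz_k\mid\mathcal F_{k-1}],\qquad w_k=\Pi(w_{k-1}+\xi_k/d).$$

The tracker is a device for the analysis, and the policy need not use it. Put $f_k=x_k-z_k^\top w_{k-1}-b_k$, and define

$$U\triangleq\sum_{k=1}^nf_k^2+\kappa\sum_{k=1}^n\|w_n-w_k\|^2,$$

$$D\triangleq\Big(\sum_kf_k,\ \ \sum_kf_kz_k-\kappa\sum_k(w_n-w_k)\Big)\in\mathbb R^p.$$

**Proposition 1.** *Under Assumption 1, every sequence of policies with $o(p^2)$ bits satisfies $\mathbb EV\le\mathbb EU+o(n)$. If also $\mathbb E\|D\|^2=o(n^2)$, then $\mathbb EV=\mathbb EU+o(n)$.*

The proof is in Section B of the appendix, and we outline it here. The $k$th entry of $x-Zw_n$ is approximately $f_k-z_k^\top(w_n-w_k)$. The second term probes an old subject in a direction generated after that subject has left. With subquadratic memory these terms behave like fresh noise, and least squares removes a fraction $\gamma$ of their squared norm. This produces a residual of squared norm about $U$. The vector $D$ measures how far that residual is from satisfying the normal equations.

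We also need some routine estimates, proved in Section A. Write $X=O_*(\epsilon_n)$ if every moment of $\|X\|/\epsilon_n$ is bounded, uniformly in time and in the policy. Put $q_k=\mathbb E\|w_k\|^2$.

**Lemma 1.** *The following hold uniformly over all policies, with any amount of memory.*

1. *$w_k$, $b_k$ and $f_k$ are $O_*(1)$, and $w_k-w_{k-1}-\xi_k/d=O_*(d^{-5/2})$.*
2. *The increment $\|w_k\|^2-\|w_{k-1}\|^2$ is $O_*(1/d)$. Its conditional mean is $\mathbb E[b_k^2\mid\mathcal F_{k-1}]/d+O_*(d^{-3/2})$.*
3. *For $k\le l$, both $\mathbb E\|w_l-w_k\|^2$ and $\mathbb E(z_k^\top(w_l-w_k))^2$ are at most $C(l-k)/d$.*
4. *If $\mathcal E$ is an $\mathcal F_k$-measurable subspace of dimension at most $d_0$, then $\mathbb E\|P_{\mathcal E}(w_n-w_k)\|^2\le Cd_0/d$.*
5. *$\mathbb EU=\sum_k(\mathbb Ef_k^2+\kappa t_k\mathbb Eb_k^2)+o(n)$.*

### 4.2. Proof of Theorem 1

**The schedule.** From (2) and the definition of $g$,

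$$(s^2)'=\eta^2h(s),\qquad(1-\eta)h(s)=\kappa(1+2a\rho+s^2),\qquad\eta(T)=\gamma.\tag{6}$$

In particular $\Phi(s(t)^2)=\int_0^t\eta^2$ and $s(t)\ge c_0\sqrt t$. Integration by parts gives $\int_0^T t\eta^2h\,dt=T\rho^2-\int_0^Ts^2dt$. Also $(1-\eta)^2h-\kappa s^2=\kappa(1+2a\rho)-\eta(1-\eta)h$. Therefore

$$\int_0^Th(s)\big[(1-\eta)^2+\kappa t\eta^2\big]dt=\kappa Th(\rho)-\int_0^T\frac{1-\eta}{\eta}(s^2)'\,dt=\kappa TG_*(\gamma).\tag{7}$$

Let $\lambda=(1-\eta)/\eta-\kappa t$. Differentiating the second identity in (6) and dividing by $\eta^2h$ gives

$$\lambda'=-(1-\eta)(1+a/s),\qquad\lambda(T)=0.\tag{8}$$

**Upper bound.** Run the tracker with $\alpha=\eta$ given by (2), and put $e_k=x_k-z_k^\top w_{k-1}$. Then $b_k=\eta_ke_k$ and $f_k=(1-\eta_k)e_k$. By (1) and Jensen's inequality, $\mathbb Ee_k^2\le h(\sqrt{q_{k-1}})$. Since $\Phi$ is concave, Lemma 1(2) gives

$$\Phi(q_k)-\Phi(q_{k-1})\le\frac{q_k-q_{k-1}}{h(\sqrt{q_{k-1}})}\le\frac{\eta_k^2}{d}+O(d^{-3/2}).$$

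Summing, we get $q_k\le s_k^2+o(1)$ uniformly in $k$. Hence $\mathbb Ee_k^2\le h(s_k)+o(1)$. By Lemma 1(5) and (7),

$$\mathbb EU\le\kappa nG_*(\gamma)+o(n).\tag{9}$$

Proposition 1 now proves the first part.

**Attainment.** Under policy (3) we have $u_k=-a\hat w_{k-1}$, so the policy's state is the tracker itself, and (1) is an equality.

The derivative $\Phi'$ is $\tfrac12$-Hölder. By Lemma 1(2), the increment of $\Phi(\|w_k\|^2)$ therefore equals $\eta_k^2/d$, plus a martingale difference of size $O_*(1/d)$, plus $O_*(d^{-3/2})$. Summing, and using the moment bounds, we obtain

$$\max_k\mathbb E(\|w_k\|-s_k)^2\to0.\tag{10}$$

Thus $\mathbb Ee_k^2=h(s_k)+o(1)$, and (9) is an equality.

It remains to check that $\mathbb E\|D\|^2=o(n^2)$. The $f_k$ are martingale differences, so $\mathbb E(\sum f_k)^2=O(n)$. With errors measured in $L^2$,

$$\sum_kf_kz_k=\sum_k\frac{1-\eta_k}{\eta_k}\xi_k-\sum_k(1-\eta_k)(a\hat w_{k-1}+w_{k-1}),$$

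$$\sum_k(w_n-w_k)=\sum_kt_k\xi_k+o(n).$$

The coefficient of $\xi_k$ in the second component of $D$ is therefore $\lambda_k$. Summing by parts with $\lambda_n=0$, we find that this component equals

$$\sum_k\Big[d(\lambda_{k-1}-\lambda_k)w_{k-1}-(1-\eta_k)(a\hat w_{k-1}+w_{k-1})\Big]+o(n).$$

Every bracket is bounded in $L^2$, because $d|\lambda_{k-1}-\lambda_k|\le C\sqrt{d/k}$ and $q_{k-1}\le Ck/d$. For each $\epsilon>0$, (8) and (10) show that the brackets with $t_k\ge\epsilon$ tend to zero in $L^2$ uniformly. So the sum is $o(n)$, and Proposition 1 proves the second part. $\blacksquare$

## 5. Conclusion

For Gaussian covariates in the proportional regime, one well chosen vector is asymptotically as useful as any summary of $o(p^2)$ bits. As $p/n$ approaches 1, that vector improves on the imbalance used by BFM by about 6%. Quadratic memory nearly doubles the gain again.

Three questions remain open here.

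1. **Intermediate memory:** How does the best gain with $\epsilon p^2$ bits depend on $\epsilon$?
2. **Saturated designs:** We let $n\to\infty$ before $\gamma\to1$, so our results do not cover $n-p=o(n)$. Does the same constant hold there?
3. **Other distributions:** Proposition 1 relies on Gaussian conditioning. Does it extend to binary or elliptical covariates?

## References

Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. *Biometrika* 69.

Bayati, M. and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Bhat, N., V. F. Farias and C. C. Moallemi (2015). Optimal A-B testing. Manuscript.

Bhat, N., V. F. Farias, C. C. Moallemi and D. Sinha (2020). Near-optimal A-B testing. *Management Science* 66, 4477–4495.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

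Collins-Woodfin, E. and E. Paquette (2023). High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847.

Coretti, S., Y. Dodis, S. Guo and J. Steinberger (2018). Random oracles and non-uniformity. *EUROCRYPT*.

Dagan, Y., G. Kur and O. Shamir (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.

Fiedler, C., J. Jackson, D. Lacker and J. Niles-Weed (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

Halko, N., P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.

Jo, S. and T. Lee (2026). Exact universality of online discrepancy. arXiv:2610.00103.

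Menart, M., A. Nikolov and O. Shamir (2026). Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Raz, R. (2016). Fast learning requires good memory. *FOCS*.

Sharan, V., A. Sidford and G. Valiant (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

Tao, Y. and L.-X. Zhang (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

Unruh, D. (2007). Random oracles and auxiliary input. *CRYPTO*.

Widrow, B. and M. E. Hoff (1960). Adaptive switching circuits. *IRE WESCON Convention Record*.

Yin, Y. Q., Z. D. Bai and P. R. Krishnaiah (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.

## A. Estimates for the Tracker

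**Proof of Lemma 1.** Write $w=w_{k-1}$, and let $v$ be $\mathcal F_{k-1}$-measurable. By Hölder's inequality, the conditional $L^r$ norms of $b_k$, $\|\xi_k\|/\sqrt d$ and $v^\top\xi_k/\|v\|$ are at most $C_r(1+\|w\|)$. Since $\Pi$ does not increase norms,

$$1+\|w_k\|^2\le1+\|w+\xi_k/d\|^2=(1+\|w\|^2)(1+\zeta),$$

where $\zeta$ has conditional $L^r$ norm at most $C_r/d$. Iterating over $n=O(d)$ steps bounds all moments. The inequality $\|\Pi(v)-v\|\le d^{-5/2}+\|v\|\mathbb 1\{\|v\|>d\}$ then completes (1).

Since $\|z_k\|^2=d+O_*(\sqrt d)$, we have

$$\mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]=d\,\mathbb E[b_k^2\mid\mathcal F_{k-1}]+O_*(\sqrt d).$$

Expanding $\|w+\xi_k/d\|^2$ gives (2).

Up to the rounding errors in (1), $w_l-w_k$ is the sum of the martingale differences $\xi_i/d$ over $k<i\le l$. Their orthogonality and the bounds above give (3) and (4), taking $v=z_k$ or letting $v$ run through an orthonormal basis of $\mathcal E$. They also give

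$$\mathbb E\|w_n-w_k\|^2=\frac1d\sum_{i>k}\mathbb Eb_i^2+o(1).$$

Summing over $k$ proves (5). $\blacksquare$

## B. Approximation Guarantee for the Surrogate

We prove Proposition 1 using two standard facts.

- **(F1)** The singular values of an $m\times l$ standard Gaussian matrix, $m\ge l$, lie within $\sqrt l+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $Q$ is a uniformly random rank-$l$ projection in $\mathbb R^m$ and $\|y\|=1$, then $|y^\top Qy-l/m|\le\delta$ with probability at least $1-2e^{-c_0\delta^2m}$. This is concentration of measure on the sphere.

### B.1. Presampling

A *probe* of a matrix $A$ is a pair of vectors $(u,v)$, and its *answer* is $(A^\top u,Av)$. Suppose that the left and right vectors of the probes made so far span $\mathcal U$ and $\mathcal V$. Their answers determine $A-A^\circ$, where $A^\circ=P_{\mathcal U}^\perp AP_{\mathcal V}^\perp$.

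The *Gaussian prediction* for the next answer is its law when $A^\circ$ is replaced by $P_{\mathcal U}^\perp\tilde AP_{\mathcal V}^\perp$, with $\tilde A$ a fresh standard Gaussian matrix. Suppose $A$ is standard Gaussian, and the probes depend only on earlier answers and on data independent of $A$. Then the prediction is the true conditional law. This follows by induction from the independence of orthogonal components of a Gaussian vector.

Now let $Y$ be side information that may depend on $A$. A *strategy* chooses each probe measurably from $Y$, an independent seed, and the earlier answers. The *surprise* of a probe is the expected Kullback–Leibler divergence of the law of its answer, given these data, from the Gaussian prediction. By convexity, conditioning on further data can only increase the surprise.

**Lemma 2.** *Let $A$ be standard Gaussian, and let $Y$ take at most $e^{S'}$ values. For any integers $J,L\ge1$, there is a strategy with at most $JL$ probes such that every continuation by $L$ further probes adds total surprise at most $1+S'/J$. The continuation may use a new independent seed.*

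**Proof.** Let $K(i)$ be the supremum of the total surprise over strategies with $iL$ probes. By the chain rule, the total surprise is the divergence between two laws of $(Y,\text{seed},\text{answers})$. In the first the strategy is run on $A$, and in the second it is run on an independent copy of $A$. Data processing gives $K(i)\le I(A;Y)\le S'$.

Since $K(0)=0$, some $i<J$ satisfies $K(i+1)-K(i)\le S'/J$. Choose a strategy with $iL$ probes and total surprise at least $K(i)-1$. A new independent seed leaves these surprises unchanged. The continued strategy has total surprise at most $K(i+1)$, and the claim follows. $\blacksquare$

### B.2. A Gaussian Calculation

Fix an integer $B$. Split $Z$ into consecutive row blocks $Z_1,\dots,Z_B$ of sizes $m_j=n/B+O(1)$, and split vectors in $\mathbb R^n$ in the same way. Suppose we are given:

- subspaces $\mathcal U_j\subset\mathbb R^{m_j}$, $\mathcal V_j\subset\mathcal E\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^n$, all of dimension at most $d_0=o(n)$;
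- vectors $\bar v_j\in\mathcal E$ with $\bar v_j\perp\mathcal V_j$.

Let $Z^\circ$ have blocks $Z_j^\circ=P_{\mathcal U_j}^\perp Z_jP_{\mathcal V_j}^\perp$. Put $\Lambda=\max_j\|\bar v_j\|$ and

$$N_j=Z_j^\circ\bar v_j,\qquad A=Z^\circ P_{\mathcal E}^\perp,\qquad R=\Big(I-\frac{AA^\top}{5n}\Big)^\ell N.$$

Thus $R$ is the residual after $\ell$ gradient steps in the regression of $N$ on $A$.

**Lemma 3.** *Suppose that the subspaces and vectors are deterministic. For each $\epsilon>0$ there are $\ell$ and $c_0$, depending only on $(\epsilon,B,\gamma)$, such that*

$$\begin{gathered}
\Big|\|R\|^2-\kappa\sum_jm_j\|\bar v_j\|^2\Big|\le\epsilon n\Lambda^2,\\
\Big\|Z^{\circ\top}R-\kappa\sum_jm_j\bar v_j\Big\|\le\epsilon n\Lambda,\qquad\|P_{\mathcal W}R\|\le\epsilon\sqrt n\,\Lambda
\end{gathered}\tag{11}$$

*with probability at least $1-e^{-c_0n}$. This holds for all large $n$, uniformly in the subspaces and vectors.*

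**Proof.** Fix $\delta>0$. Each estimate below fails with exponentially small probability, and implied constants depend only on $B$ and $\gamma$. Let $\mathcal U=\bigoplus_j\mathcal U_j$.

The matrix $A$ is a standard Gaussian map from $\mathcal E^\perp$ to $\mathcal U^\perp$. By (F1), its nonzero squared singular values lie in $[(1-\sqrt\gamma)^2n/2,\,5n]$. Let $Q$ project onto the orthogonal complement of its range within $\mathcal U^\perp$. For a large enough constant $\ell$, we have $\|R-QN\|\le\delta\|N\|$.

Write $N_j=\|\bar v_j\|\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors in the spaces $\mathcal U_j^\perp$. They are independent of $A$ because $\bar v_j\in\mathcal E$. Regard them as vectors in $\mathbb R^n$. We have $\|\zeta_j\|^2=m_j+O(\delta n)$, and $Q$ is uniformly random with relative rank $\kappa+o(1)$. By (F2) and polarization,

$$\zeta_i^\top Q\zeta_j=\kappa m_j\mathbb 1\{i=j\}+O(\delta n).$$

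This yields the first estimate in (11), with $O(\delta)$ in place of $\epsilon$. It also yields $\zeta_j^\top R=\kappa m_j\|\bar v_j\|+O(\delta n\Lambda)$.

Let $\mathcal E_j'$ be the orthogonal complement of $\mathcal V_j+\operatorname{span}(\bar v_j)$ within $\mathcal E$. Then

$$Z^{\circ\top}R=A^\top R+\sum_{j:\,\bar v_j\ne0}\frac{\bar v_j}{\|\bar v_j\|}\,\zeta_j^\top R+\sum_jP_{\mathcal E_j'}Z_j^\top R_j.$$

The first term is $O(\delta n\Lambda)$ because $A^\top Q=0$. The restriction of $Z_j$ to $\mathcal E_j'$ is independent of $(N,A)$, and hence of $R$. So each term in the last sum has norm $\|R_j\|$ times a chi variable with $o(n)$ degrees of freedom, which is $O(\delta n\Lambda)$. This gives the second estimate.

Given $Q$, the vector $QN$ is centered Gaussian with covariance at most $\Lambda^2I$. Since $\dim\mathcal W=o(n)$, we get $\|P_{\mathcal W}QN\|\le\delta\sqrt n\Lambda$, and the third estimate follows. Finally, take $\delta$ small. $\blacksquare$

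### B.3. Proof of Proposition 1

We show that, in probability,

$$(V-U)_+/n\to0,\qquad\big(U-C\|D\|^2/n-V\big)_+/n\to0.\tag{12}$$

This suffices, because $0\le V\le n$ and $U/n=O_*(1)$. We may assume that the policies are deterministic. Indeed, convergence along every deterministic sequence with the given memory is uniform over such policies, and can then be averaged over $\omega_0$.

Fix $B$, put $\epsilon=B^{-2}$, take $\ell$ from Lemma 3, and let $L=2\ell+4$.

**Step 1: Probing each block.** Let $k_j$ be the last index of block $j$, and let $x^{(j)}$ be its allocations. Put

$$Y_j=(M_{k_j},w_{k_j},x^{(j)}),\qquad Y^j=(Y_1,\dots,Y_j).$$

The vector $\mathbb E[b_kz_k\mid\mathcal F_{k-1}]=\alpha_ku_k-\eta_kw_{k-1}$ is a function of $(M_{k-1},w_{k-1})$. Hence $Y_j$ is a function of $(Y_{j-1},Z_j)$. An event $\{Y^j=y\}$ is therefore a product of events for the individual blocks, and so *the blocks are independent given $Y^j$*.

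Each $Y^j$ takes at most $e^{S'}$ values, with $S'=O(B(S+d\log d))=o(n^2)$. Apply Lemma 2 to $(Z_j,Y^j)$ with $J=\lceil\sqrt{S'}\rceil$, using independent seeds $\omega_j$. This makes $o(n)$ probes of $Z_j$, after which any $L$ further probes have total surprise $o(n)$.

Use two of these further probes to reveal first $F_j\triangleq x^{(j)}-Z_jw_{k_j}$ and then $Z_j^\top F_j$. Let $\mathcal U_j$ and $\mathcal V_j$ be the spans of all left and right probe vectors so far. Then $F_j\in\mathcal U_j$ and $w_{k_j}\in\mathcal V_j$.

Let $H$ consist of $Y^B$, the seeds, and all answers so far. It determines

$$\mathcal E_j=\mathcal V_j+Z_j^\top\mathcal U_j,\qquad\mathcal E=\operatorname{span}(w_n)+\sum_j\mathcal E_j,\qquad\mathcal W=\operatorname{span}(\mathbf 1)+\bigoplus_jZ_j\mathcal V_j,$$

$$v_j=w_n-w_{k_j},\qquad\bar v_j=P_{\mathcal E_j}^\perp v_j.$$

These objects meet the requirements of Section B.2.

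The subspace $\mathcal E_j$ depends only on $Z_1,\dots,Z_j$ and $\omega_j$, and not on later blocks. Adjoining the seeds to $\mathcal F_0$, we obtain from Lemma 1(4) that

$$\mathbb E\|v_j-\bar v_j\|^2\to0.\tag{13}$$

**Step 2: Transferring the Gaussian calculation.** We claim that (11) holds with probability tending to one.

Given $H$, computing $N$, $R$ and $Z^{\circ\top}R$ takes $2\ell+2$ more probes of each block, which we make in a fixed order. Let $\mathsf P$ be the joint law of $H$ and these answers. Let $\mathsf Q$ be the law obtained by keeping $H$ and replacing each $Z_j^\circ$ by $P_{\mathcal U_j}^\perp\tilde Z_jP_{\mathcal V_j}^\perp$, with fresh independent standard Gaussian matrices $\tilde Z_j$. By Lemma 3, applied conditionally on $H$, (11) fails under $\mathsf Q$ with probability at most $e^{-c_0n}$.

Under $\mathsf Q$ each answer follows its Gaussian prediction. By the chain rule, $\mathrm{KL}(\mathsf P\|\mathsf Q)$ is the sum of the surprises of the new probes, each computed given $H$ and all earlier answers.

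Fix $j$, and let $\Xi_j=(Z_i,\omega_i)_{i\ne j}$. The conditioning data for a probe of block $j$ are determined by $Y^j$, $\omega_j$, $\Xi_j$ and the earlier answers from block $j$. By Step 1, $\Xi_j$ is independent of $(Z_j,\omega_j)$ given $Y^j$. It can therefore be generated, with the correct joint law, from $Y^j$ and a new independent seed.

With this representation, the probes of block $j$ form a continuation as in Lemma 2. Conditioning on the new seed only increases their surprises, so their total is $o(n)$. Hence $\mathrm{KL}(\mathsf P\|\mathsf Q)=o(n)$, and data processing gives

$$\mathsf P\big((11)\text{ fails}\big)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{c_0n}\to0.$$

**Step 3: Constructing a residual.** The matrix $Z_j-Z_j^\circ$ vanishes on $\mathcal E_j^\perp$. Thus $N_j=Z_j\bar v_j$ and $A=ZP_{\mathcal E}^\perp$, so that $R=N+Z\beta$ for some $\beta$. Put $r=x-Z(w_n+\beta)$. Its blocks are

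$$r_j=F_j-R_j-Z_j(v_j-\bar v_j).\tag{14}$$

Work on the event that (11) holds and $\|Z\|\le3\sqrt n$, whose probability tends to one. We record four estimates, with constants $C$ independent of $B$.

First, $F_j\in\mathcal U_j$ and $R_j\perp\mathcal U_j$. Hence $\|F-R\|^2=\|F\|^2+\|R\|^2$.

Second, $Z^\top R-Z^{\circ\top}R=\sum_jP_{\mathcal V_j}Z_j^\top R_j$. This has norm at most $B\|Z\|\,\|P_{\mathcal W}R\|\le3B\epsilon n\Lambda$. Likewise $|\mathbf 1^\top R|\le\epsilon n\Lambda$. Here $\mathbb E\Lambda^2\le CB$.

Third, for $k$ in block $j$, the $k$th entry of $F-f$ is

$$\big[b_k-z_k^\top(w_k-w_{k-1})\big]-z_k^\top(w_{k_j}-w_k).$$

The bracket is $O_*(d^{-1/2})$, because $\|z_k\|^2/d=1+O_*(d^{-1/2})$. Lemma 1(3) then gives $\mathbb E\|F-f\|^2\le Cn/B$ for large $n$.

Fourth, for $k$ in block $j$, Lemma 1(3) gives $\mathbb E\|v_j-(w_n-w_k)\|^2\le C/B$.

Combining these estimates with (11), (13) and (14), we obtain

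$$\big|\|r\|^2-U\big|\le n\Theta,\qquad\big\|(\mathbf 1^\top r,Z^\top r)-D\big\|\le n\Theta,$$

for a random variable $\Theta\ge0$ with $\limsup_n\mathbb E\Theta\le C/\sqrt B$.

By rotation invariance and (F1), the smallest singular value of $[\mathbf 1\ Z]$ is at least $c_0\sqrt n$ with probability tending to one. Since $V$ is the squared distance from $r$ to the range of that matrix,

$$\|r\|^2-C\|(\mathbf 1^\top r,Z^\top r)\|^2/n\le V\le\|r\|^2.$$

The quantities $V$, $U$ and $D$ do not depend on $B$. Letting $n\to\infty$ and then $B\to\infty$ proves (12). $\blacksquare$

## C. Performance of the Dynamic Program

We first record a formula valid for every policy and every continuous function $c$. Run the tracker with $\alpha=\gamma c$ and $\eta=\gamma$, and put $\mu_k=-\mathbb Eu_k^\top w_{k-1}$. Then

$$\mathbb Ef_k^2=(1-\gamma c_k)^2+2\kappa(1-\gamma c_k)\mu_k+\kappa^2q_{k-1},\qquad\mathbb Eb_k^2=\gamma^2(c_k^2+2c_k\mu_k+q_{k-1}).$$

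Lemma 1(2) gives $\sum_k(T-t_k)\mathbb Eb_k^2=\sum_kq_{k-1}+o(n)$. On substituting into Lemma 1(5), the terms in $q$ cancel, leaving

$$\mathbb EU=\sum_k\big[(1-\gamma c_k)^2+\kappa\gamma c_k^2+2\kappa\mu_k\big]+o(n).\tag{15}$$

For the rest of this section take $c$ from (4), and put $\psi=(1-e^{-\tau})/(2a)$. Then

$$(\psi^2)'=1-2a\psi,\qquad c'=\kappa ac/\psi,\qquad c(T)=1,\qquad\psi(t)\ge c_0\sqrt t.$$

**Lemma 4.** *Let $\chi_k=(c_k-c_{k-1})\Delta_{k-1}+\kappa c_ku_k$. For every surrogate-optimal sequence,*

$$\sum_k\mathbb E\|\chi_k\|^2=o(n),\qquad\sum_k\mathbb E\big(\mathbb E[x_k\mid\mathcal F_{k-1}]\big)^2=o(n).$$

**Proof.** Let $X_k=\|\Delta_k\|^2/d^2$. Since $\|\Delta_k\|\le\|Z\|\sqrt k$, we have $X_k=O_*(1)$. The increment $X_{k+1}-X_k$ is $O_*(1/d)$. Its conditional mean is $(1-2a\sqrt{X_k}+2\varsigma_k)/d$, where

$$\varsigma_k=\frac1d\,\mathbb E\big[\,|z_{k+1}^\top\Delta_k|+x_{k+1}z_{k+1}^\top\Delta_k\ \big|\ \mathcal F_k\big]\ge0.$$

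Also $\psi_{k+1}^2-\psi_k^2=(1-2a\psi_k+o(1))/d$.

Consider first the greedy rule $x_{k+1}=-\operatorname{sgn}(z_{k+1}^\top\hat\Delta_k)$, for which $\varsigma_k=0$ and $\mathbb E\delta_n^2=n$. The drift is decreasing in $X_k$, so $\mathbb E(X_k-\psi_k^2)^2$ grows by at most $o(1/d)$ per step. The optimal surrogate cost is therefore at most $d^2\psi(T)^2+o(n^2)$.

For a general policy put $y_k=\mathbb EX_k-\psi_k^2$. The identity $2\psi(\sqrt X-\psi)=X-\psi^2-(\sqrt X-\psi)^2$ gives, for $k\ge1$,

$$y_{k+1}=\Big(1-\frac a{d\psi_k}\Big)y_k+\frac1d\Big[\frac a{\psi_k}\mathbb E(\sqrt{X_k}-\psi_k)^2+2\mathbb E\varsigma_k+o(1)\Big].$$

We have $y_1=o(1)$. Since $a/(d\psi_k)\le C/\sqrt{dk}$, products of the factors multiplying $y_k$ lie in $[c_0,1]$. Surrogate optimality gives $y_n\le o(1)$, and hence

$$\sum_k\big[\mathbb E(\sqrt{X_k}-\psi_k)^2+\mathbb E\varsigma_k\big]=o(n).\tag{16}$$

Let $\pi_k$ be the conditional probability, given $\mathcal F_k$, that $x_{k+1}$ differs from the greedy choice. The Gaussian density is bounded, so $\varsigma_k\ge c_0\sqrt{X_k}\,\pi_k^2$. By (16), $\sum_k\mathbb E\pi_k=o(n)$. Moreover,

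$$|\mathbb E[x_{k+1}\mid\mathcal F_k]|\le2\pi_k,\qquad\|u_{k+1}+a\hat\Delta_k\|\le2\sqrt{\pi_k}.$$

The first bound proves the second claim.

For the first claim, fix $\epsilon>0$. When $t_k\ge\epsilon$ we have $d(c_k-c_{k-1})=\kappa ac_k/\psi_k+o(1)$. By (16) and the bound on $u_{k+1}$, these indices contribute $o(n)$. The other indices contribute $O(\epsilon n)$, since $c_k-c_{k-1}\le C/\sqrt{dk}$ and $\mathbb E\|\Delta_{k-1}\|^2\le Cdk$. $\blacksquare$

**Proof of Theorem 2.** We have $f_k=(\kappa/\gamma)b_k+(1-c_k)x_k$. In $L^2$,

$$\frac\kappa\gamma\sum_kb_kz_k=\frac\kappa\gamma\sum_k\xi_k+\kappa\sum_k(c_ku_k-w_{k-1})=\kappa\sum_k(w_n-w_k)+\kappa\sum_kc_ku_k+o(n).$$

Summation by parts gives $\sum_k(1-c_k)x_kz_k=\sum_k(c_k-c_{k-1})\Delta_{k-1}$. So the second component of $D$ is $\sum_k\chi_k+o(n)$. For the first component, note that $\mathbb E[f_k\mid\mathcal F_{k-1}]=(1-\gamma c_k)\mathbb E[x_k\mid\mathcal F_{k-1}]$. Lemma 4 now gives $\mathbb E\|D\|^2=o(n^2)$, and Proposition 1 gives $\mathbb EV=\mathbb EU+o(n)$.

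To evaluate (15), let $\nu_k=\mathbb Ew_k^\top\Delta_k$. Expanding one step,

$$\nu_k-\nu_{k-1}=-\mu_k+\mathbb E[b_kx_k]+o(1)=\gamma c_k-\kappa\mu_k+o(1).$$

Summation by parts and Lemma 4 give

$$\sum_k(1-c_k)(\nu_k-\nu_{k-1})=\sum_k(c_k-c_{k-1})\nu_{k-1}=\kappa\sum_kc_k\mu_k+o(n).$$

Together these imply $\kappa\sum_k\mu_k=\gamma\sum_kc_k(1-c_k)+o(n)$. Then (15) becomes

$$\mathbb EU=\sum_k(1-\gamma c_k^2)+o(n)=\kappa nG_{\rm dp}(\gamma)+o(n).$$

Finally, consider the rounded BFM policy, which uses $O(p\log p)$ bits. Its stored imbalance is within $O_*(d^{-1/2})$ of $\Delta_k$. By Minkowski's inequality, the square root of the optimal continuation cost is 1-Lipschitz in $\Delta_k$, and it is $O_*(n)$ along the trajectory. Each decision thus loses $O(nd^{-1/2})$ in expected cost. The total loss is $o(n^2)$, so the policy is surrogate-optimal. $\blacksquare$

## D. Other Memory Regimes

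**Proof of Theorem 3(1).** Proposition 1 and (15), with $c\equiv1$, give $\mathbb EV\le\kappa n+2\kappa\sum_k\mu_k+o(n)$. It suffices to show that $\mu_k\to0$ uniformly.

Condition on $\omega_0$. Then $u_k$ takes at most $2^S$ values, each of norm at most $a$. Fix one such value $u$, and fix $K,\epsilon>0$. Until $\|w_i\|$ exceeds $K$, the martingale differences $u^\top\xi_i$ are conditionally subexponential with norm at most $C(1+K)$. Bernstein's inequality for the stopped martingale gives

$$\mathbb P\Big(\Big|\frac1d\sum_{i<k}u^\top\xi_i\Big|>\epsilon,\ \ \max_i\|w_i\|\le K\Big)\le2e^{-c_0d},$$

where $c_0$ depends on $\epsilon$ and $K$. Take a union bound over the $e^{o(d)}$ values of $u$. Doob's inequality gives $\mathbb P(\max_i\|w_i\|>K)\le C/K^2$. Thus $u_k^\top w_{k-1}\to0$ in probability, uniformly in $k$ and $\omega_0$. Lemma 1(1) gives convergence in mean. $\blacksquare$

**Proof of Theorem 3(2).** Fix $\nu,\epsilon\in(0,1)$, and put $k_0=\lfloor\nu d\rfloor$. Let $Z_{[k]}$ and $x_{[k]}$ denote the first $k$ rows, and let $\beta_k=Z_{[k]}^+x_{[k]}$ be the minimum-norm interpolator.

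*The policy.* Choose an odd, finite-valued quantizer with mean squared error at most $\delta^2$ on $N(0,1)$. The policy stores the first $k_0$ allocations and quantized rows, using $O(p^2)$ bits. Let $\tilde\beta_k$ be the interpolator computed from the quantized rows. For $k\le k_0$, set $x_k=-\operatorname{sgn}(z_k^\top\tilde\beta_{k-1})$. Use a fair coin if $\tilde\beta_{k-1}=0$ or $k>k_0$.

*Growth of the interpolator.* With probability tending to one, two conditions hold for all $k\le k_0$:

- the singular values of $Z_{[k]}$ lie in $[(1-\sqrt\nu)\sqrt d/2,\ 3\sqrt d]$, by (F1);
- the quantization error has operator norm at most $3\delta\sqrt d$.

The second holds because a $d\times d$ matrix with i.i.d. centered entries of variance $\delta^2$ and finite fourth moment has norm $(2\delta+o_P(1))\sqrt d$ (Yin et al., 1988). We stop the analysis if either condition fails.

Until then, $\sqrt{k/d}/3\le\|\beta_k\|\le C_\nu$ and, for small $\delta$, $\|\tilde\beta_k-\beta_k\|\le C_\nu\delta\sqrt{k/d}$. Take $\delta$ small enough that the cosine between $\tilde\beta_k$ and $\beta_k$ is at least $1-\epsilon$. Then (1) gives

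$$\mathbb E[(x_k-z_k^\top\beta_{k-1})^2\mid\mathcal F_{k-1}]\ge(1-\epsilon)h(\|\beta_{k-1}\|).$$

Let $z_k^\perp$ be the component of $z_k$ orthogonal to the earlier rows. Then

$$\|\beta_k\|^2=\|\beta_{k-1}\|^2+\frac{(x_k-z_k^\top\beta_{k-1})^2}{\|z_k^\perp\|^2}.$$

The denominator is conditionally $\chi^2_{d-k+1}$, so its reciprocal is $1/(d-k)+O_*(d^{-3/2})$. Expanding $\Phi$ as in the proof of (10), we obtain

$$\Phi(\|\beta_{k_0}\|^2)\ge(1-\epsilon)\log\frac1{1-\nu}-o_P(1).\tag{17}$$

*From the interpolator to the efficiency.* Write $X=Z_{[k_0]}$, and let $X'$ be the remaining rows. Put $P=X^+X$. Let $Q$ project onto the orthogonal complement of the range of $X'(I-P)$, so that $Q$ has rank $n-d$. Define

$$\Gamma=QX'X^+,\qquad y'=-\Gamma x_{[k_0]},\qquad y=(-\Gamma^\top y',\,y')\in\mathbb R^n.$$

Then $Z^\top y=(I-P)X'^\top y'=0$. The later allocations are fair coins, so $x^\top y=\|y'\|^2+O_P(\|y'\|)$.

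Given $X$, $x_{[k_0]}$ and $Q$, the matrix $X'$ is still standard Gaussian on the range of $P$. Hence

$$\|y'\|^2=(1+o_P(1))(n-d)\|\beta_{k_0}\|^2.$$

For fixed matrices $A_1,A_2$ and a standard Gaussian matrix $\tilde A$, one has $\mathbb E\|A_1\tilde AA_2\|\le\|A_1\|\|A_2\|_F+\|A_1\|_F\|A_2\|$ (Halko et al., 2011, Proposition 10.1). The Marchenko–Pastur law and (F1) give $\|X^+\|_F^2\to\nu/(1-\nu)$ in probability. Together with Gaussian concentration, these imply

$$\|\Gamma\|\le K+o_P(1),\qquad K\triangleq\sqrt{\frac\nu{1-\nu}}+\frac{2\sqrt{T-1}}{1-\sqrt\nu}.$$

Let $P_0$ project onto the orthogonal complement of the range of $Z$. Then

$$x^\top P_0x\ge\frac{(x^\top y)^2}{\|y\|^2}\ge(1-o_P(1))\frac{(n-d)\|\beta_{k_0}\|^2}{1+K^2}.\tag{18}$$

*The intercept.* We have $V=x^\top P_0x-(\mathbf 1^\top P_0x)^2/(\mathbf 1^\top P_0\mathbf 1)$. The quantizer is odd, so changing the sign of any pair $(x_k,z_k)$ preserves the joint law of $(x,Z)$. Hence $\mathbb E(\mathbf 1^\top P_0x)^2=\mathbb E\|P_0x\|^2\le n$. By (F2), $\mathbf 1^\top P_0\mathbf 1=(\kappa+o_P(1))n$. The intercept therefore costs $O_P(1)$.

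By (17) and (18),

$$\liminf_n\mathrm{Gain}\ge\frac{1}{1+K^2}\,\Phi^{-1}\Big((1-\epsilon)\log\frac1{1-\nu}\Big).$$

As $\gamma\to1$ and $\epsilon\to0$, the right side tends to $qe^{-\Phi(q)}$, where $\Phi(q)=-\log(1-\nu)$. As $\nu\to1$, (5) shows that this tends to $\exp\big(2a\int_0^\infty ds/h(s)\big)$. $\blacksquare$
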